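# Gaussian Surface Area of Polytopes with Few Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

An intersection of $k$ halfspaces has Gaussian surface area $O(\sqrt{\log k})$. Klivans, O'Donnell and Servedio used this bound of Nazarov to learn such sets in time $n^{O(\log k)}$. We ask the dual question: how large can the Gaussian surface area of the *convex hull of $k$ points* be? We show that the answer is $k^{1/4-o(1)}$. In particular, $2n$ vertices suffice to nearly attain Ball's bound for arbitrary convex sets in $\mathbb R^n$.

Our method also gives the following:

- Ball's bound is attained up to a constant factor by a projection of a polyhedron with $n^{O(\log n)}$ facets.
- Agnostically learning convex hulls of $2n$ points to constant accuracy has statistical query complexity $2^{n^{1/2-o(1)}}$, although polynomially many examples suffice.
- Even without noise, achieving any constant advantage over random guessing has statistical query complexity $2^{n^{\Omega(1)}}$.

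## 1 Introduction

**1.1 Motivation: Does having few vertices make a polytope simple?** Klivans, O'Donnell and Servedio [KOS08] showed that sets of Gaussian surface area $S$ can be agnostically learned to constant accuracy under the Gaussian distribution in time $n^{O(S^2)}$. This gives time $2^{\tilde O(\sqrt n)}$ for all convex sets, and quasi-polynomial time for polytopes with polynomially many facets.

A polytope can also be specified by its vertices. Statistically, both descriptions are economical: Kupavskii [Kup20] proved that $k$-vertex polytopes in $\mathbb R^n$ have VC dimension at most $8n^2k\log_2k$. The simplex and the cross-polytope both have small surface area, although the latter has $2^n$ facets. One might therefore expect a polylogarithmic surface area bound in terms of the number of vertices. We show instead that polytopes with linearly many vertices are almost as complex as any convex set.

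**1.2 The complexity measure.** Write $\mathrm{vol}$ for standard Gaussian measure and $A_\delta$ for the $\delta$-neighborhood of $A$.

**Definition 1.** *The (Gaussian) surface area of $A\subseteq\mathbb R^n$ is $\Gamma(A)=\liminf_{\delta\to0}\mathrm{vol}(A_\delta\setminus A)/\delta$.*

The table places our bounds beside earlier ones.

| Sets | Largest surface area | Source |
|---|---|---|
| Intersections of $k$ halfspaces | $\Theta(\sqrt{\log k})$ | Nazarov, see [KOS08] |
| Convex sets in $\mathbb R^n$ | $\Theta(n^{1/4})$ | [Bal93, Naz03] |
| Polynomial-size spectrahedra in $\mathbb R^n$ | $\Omega(n^{1/8})$ | [ARY22] |
| Convex hulls of $k$ points | $k^{1/4-o(1)}$ | Theorem 2 |
| Projections to $\mathbb R^n$ of polyhedra with $n^{O(\log n)}$ facets | $\Theta(n^{1/4})$ | Theorem 3 |

**1.3 Our main results.**

**Theorem 2.** *For all $2\le m\le n$, some polytope in $\mathbb R^n$ with at most $n+m$ vertices has surface area at least $m^{1/4}2^{-O(\sqrt{\log m})}$. The supremum of $\Gamma$ over convex hulls of $k$ points, in all dimensions, lies between*
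$$k^{1/4}\,2^{-O(\sqrt{\log k})}\qquad\text{and}\qquad 4k^{1/4}.$$

A polytope of surface area $\Omega(n^{1/4})$ must have $2^{\Omega(\sqrt n)}$ facets, by Nazarov's bound. Far fewer inequalities suffice if auxiliary variables are allowed.

**Theorem 3.** *Some projection to $\mathbb R^n$ of a polyhedron with $n^{O(\log n)}$ facets has surface area $\Omega(n^{1/4})$.*

Large surface area does not by itself obstruct learning, so we also prove a structural statement. We identify a set with its $\pm1$ indicator function. A function is *$d$-resilient* if it is orthogonal, under Gaussian measure, to every polynomial of degree less than $d$.

**Theorem 4.** *Fix $\epsilon>0$. For all large $n$ there are a polytope $P\subset\mathbb R^n$ with at most $2n$ vertices and an $n^{1/2-o(1)}$-resilient function $g:\mathbb R^n\to[-1,1]$ such that $\|P-g\|_2\le\epsilon$.*

It follows that $\|P-p\|_1\ge\langle P,g\rangle\ge1-\epsilon$ for every polynomial $p$ of degree below $n^{1/2-o(1)}$. It also yields lower bounds in the statistical query (SQ) model.

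**Theorem 5.** *Fix $0<\epsilon<1/4$. Consider SQ algorithms that must achieve error below $1/2-\epsilon$ under the standard Gaussian distribution on $\mathbb R^n$.*

1. *If the labels are promised to agree with some convex hull of $2n$ points with probability at least $1-\epsilon$, then complexity $2^{n^{1/2-o(1)}}$ is necessary.*
2. *If the labels are given exactly by such a convex hull, then complexity $2^{\Omega(n^c)}$ is necessary, where $c>0$ is an absolute constant.*

Polynomial regression can be implemented with statistical queries (see [DFT+15, HSSV22]). Part 1 therefore matches the algorithm of [KOS08] up to the $o(1)$ term.

We do not know whether the subpolynomial loss in Theorem 2 is necessary, and we have not determined the best exponent in part 2 of Theorem 5. Our constructions are probabilistic and place no restriction on the lengths of the vertex vectors.

**1.4 Our techniques.** A sublevel set of a circuit made of maxima and sums is a projection of a polyhedron. Perturbing each inequality by its own Gaussian coordinate turns that polyhedron into a limit of simplices, and a projection of a simplex has few vertices. It therefore suffices to build a linear-size circuit whose gradient is large and whose value hardly fluctuates.

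We do this recursively. The constants in the circuit are independent Gumbel variables. A maximum then has the law of a smooth log-sum-exp plus a single Gumbel variable, which lets us control fluctuations through many levels. For resilience, we make each level symmetric under a random linear code, so that the relevant low-degree correlations cancel exactly.

**1.5 Comparison with Previous Work.** Nazarov [Naz03] attained Ball's bound by intersecting $2^{\Theta(\sqrt n)}$ random halfspaces. See [NP25, IX26] for another analysis and a better constant. Arunachalam, Regev and Yao [ARY22] obtained $n^{1/8}$ for spectrahedra and asked whether polynomial-size spectrahedra can reach $n^{1/4}$. Our sets use projections, so we do not answer that question. We know of no earlier study of Gaussian surface area in terms of the number of vertices.

Dachman-Soled et al. [DFT+15] introduced approximate resilience, and [DKPZ21, HSSV22] used it for Gaussian SQ lower bounds. The near-optimal degree bounds for monotone functions in [DFT+15] and convex sets in [HSSV22] are deduced from information-theoretic lower bounds for learning. That route is unavailable for a class of polynomial VC dimension.

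Several of our ingredients have precedents. Recursive composition produces noise-sensitive monotone functions [MO03]. Hierarchical max-sum recursions are models of directed polymers [DG89], and unusually small fluctuations are the subject of [Cha14]. Gumbel weights make such recursions exactly solvable [BD04] and relate maxima to partition functions [HJ12]. The translation of dynamic programs into linear programs is classical [MRC90].

**1.6 Organization.** Section 2 reduces our problems to constructing circuits. Section 3 proves Theorems 2 and 3, and Section 4 proves Theorem 4. Section 5 proves Theorem 5, with the noise-free case deferred to Appendix A.

## 2 Preliminaries

**2.1 Gaussian space.** Norms and inner products of functions refer to standard Gaussian measure. Ball's theorem [Bal93] states that $\Gamma(K)\le4n^{1/4}$ for convex $K\subseteq\mathbb R^n$.

For a convex set $K$ with nonempty interior, $\Gamma(K)$ is the integral of the Gaussian density over $\partial K$. By the divergence theorem it equals the supremum of $\int_K(\operatorname{div}V-x\cdot V)\,d\mathrm{vol}$ over smooth compactly supported vector fields with $|V|\le1$. Hence $\Gamma$ is lower semicontinuous on such sets under convergence in Gaussian measure.

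**Fact 6.** *Let $x,x'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\rho\le 1$. If $|F|\le1$ and $F$ is within $\epsilon$ in $L^2$ of a $d$-resilient function, then $|\mathbf E[F(x)F(x')]|\le\epsilon^2+\rho^d$.*

To see this, diagonalize the cross-covariance by a singular value decomposition and expand in Hermite polynomials. The degree-$j$ part $F_j$ contributes at most $\rho^j\|F_j\|_2^2$ in absolute value.

**2.2 Gumbel variables.** A *Gumbel* variable $G$ has $\Pr[G\le\theta]=\exp(-e^{-\theta})$. For independent Gumbel variables $G_i$ and real numbers $u_i$,
$$\max_i(u_i+G_i)\ \overset{d}{=}\ \ln\sum_ie^{u_i}+G.\tag{1}$$
For $0\le\alpha<1$ we have $\mathbf Ee^{\alpha G}=\int_0^\infty t^{-\alpha}e^{-t}dt$, and so
$$\max\Big\{1,\frac1{2(1-\alpha)}\Big\}\le\mathbf Ee^{\alpha G}\le\frac1{1-\alpha}.\tag{2}$$

**2.3 Circuits and polytopes.** A *circuit* is a sequence of gates, the last of which is the output. Each gate takes the maximum of finitely many affine functions, called its *pieces*, of the inputs and the earlier gates. Coefficients on earlier gates must be nonnegative, so circuits compute convex functions. The *size* is the total number of pieces.

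A circuit is *monotone* if its coefficients on the inputs are also nonnegative. Substituting circuits for the inputs of a monotone circuit gives a circuit. Constant terms are always unrestricted and are not counted as coefficients.

**Lemma 7.** *Let $f:\mathbb R^N\to\mathbb R$ have a circuit of size $z$, and let $\theta>\inf f$. Then $K=\{f\le\theta\}$ is a projection of a polyhedron with at most $z$ facets. For every $n\ge N+z$, the set $K\times\mathbb R^{n-N}$ is a limit in Gaussian measure of full-dimensional polytopes with at most $n+z+1$ vertices.*

*Proof.* Write points of $\mathbb R^n$ as $(x,y)$ with $x\in\mathbb R^N$. Introduce a variable $u_i$ for each gate $i$, and fix the output variable to equal $\theta$. This leaves $e\le z$ new variables. For the $j$th piece, belonging to gate $i$, impose
$$u_i\ \ge\ \mathrm{piece}_j(x,u)+\eta y_j.$$
Let $Q_\eta\subseteq\mathbb R^{n+e}$ be the resulting polyhedron. Since coefficients on gates are nonnegative, its projection to $\mathbb R^n$ is $\{(x,y):f_{\eta y}(x)\le\theta\}$, where $f_{\eta y}$ is the circuit with $\eta y_j$ added to piece $j$. Taking $\eta=0$ and dropping $y$ proves the first claim.

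As $\eta\to0$ we have $f_{\eta y}(x)\to f(x)$. The set $\{f=\theta\}$ is null, because $f$ is convex and $\theta>\inf f$. So the projections converge in measure to $K\times\mathbb R^{n-N}$.

For $\eta>0$, the $z$ inequalities have linearly independent normals, since each contains its own $y_j$. Thus $Q_\eta$ is affinely isomorphic to $[0,\infty)^z\times\mathbb R^{n+e-z}$. This is an increasing union of full-dimensional simplices, and their projections have at most $n+e+1$ vertices. ∎

**2.4 Learning model.** Examples $(x,y)$ have a standard Gaussian $x$ and a label $y\in\{-1,1\}$. An SQ algorithm of *complexity* $Q$ adaptively chooses at most $Q$ functions $\psi(x,y)\in[-1,1]$, and receives their expectations with adversarial error at most $1/Q$. It outputs a hypothesis $h:\mathbb R^n\to\{-1,1\}$, and must succeed with probability at least $2/3$.

## 3 Constructing Polytopes of Large Surface Area

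**3.1 The inductive invariant.** Our circuits have random constant terms. Until Section 3.3, probabilities are over both these constants and the inputs.

**Definition 8.** *For $\lambda>0$, a random variable $X$ is $\lambda$-standard if $\lambda X$ has the law of $c+\ln Z+G$. Here $c$ is a constant, $G$ is Gumbel, and $Z>0$ is independent of $G$ with $\mathbf EZ=1$ and $\mathbf E|Z-1|\le1/2$.*

For such a $Z$, the positive and negative parts of $Z-1$ each have mean at most $1/4$. So $\Pr[Z<1/4]\le1/3$ and $\Pr[Z>4]\le1/12$. Since also $\Pr[|G|>3]\le1/12$,
$$\Pr\big[|\lambda X-c|\le5\big]\ge1/2.\tag{3}$$

**Lemma 9.** *Let $X$ be $\lambda$-standard and $0<\eta\le1$. Let $w$ be $\exp(\lambda X/(1+\eta)^2)$ divided by its mean, and let $\bar w$ be the average of $L$ independent copies of $w$. Then $\mathbf E|\bar w-1|^{1+\eta}\le32L^{-\eta}$.*

*Proof.* We may take $c=0$. Put $p=1+\eta$ and $\alpha=p^{-2}$, so that $1-\alpha p\ge\eta/2$ and $1-\alpha\le2\eta$. We have $\mathbf EZ^{\alpha p}\le1$ and $\mathbf EZ^\alpha\ge\mathbf E\min(Z,1)\ge3/4$. By (2),
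$$\mathbf Ew^p\le\frac{2/\eta}{(3/4)^2/(4\eta)}<15.$$
Hence $\mathbf E|w-1|^p\le16$. The lemma follows from the von Bahr–Esseen inequality [vBE65]: independent centered variables satisfy $\mathbf E|\sum\xi_i|^p\le2\sum\mathbf E|\xi_i|^p$ for $1\le p\le2$. ∎

We will also use the fact that independent nonnegative variables $Z,Z'$ of mean one satisfy
$$\mathbf E|ZZ'-1|\le\mathbf E|Z-1|+\mathbf E|Z'-1|.\tag{4}$$

**3.2 One round of amplification.** The next circuit adds up $s$ of its $O(s^2)$ inputs, yet increases the scale of the fluctuations by only a constant factor.

**Lemma 10.** *Let $s=2^a$ for an integer $a\ge1$, and let $\lambda>0$. There are $\lambda'\ge\lambda/30$ and a random monotone circuit $A$, with integer coefficients, $2^{12}s^2$ inputs and size at most $2^{35a^2}$, such that:*

1. *$A(u+\tau\mathbf 1)=A(u)+s\tau$ for all $u$ and $\tau$.*
2. *If the inputs are i.i.d., $\lambda$-standard and independent of $A$, then the output is $\lambda'$-standard.*

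*Proof.* Put $\eta=1/a$, $b=2^{11a}$ and $\lambda_j=(\lambda/4)(1+\eta)^{-2j}$. Set $\lambda'=\lambda_a$, which is at least $\lambda/(4e^2)\ge\lambda/30$.

We first build a circuit with too many inputs. Let $H_0$ be a single input. For $1\le j\le a$, take $2b$ independent copies $H^{(1)},\dots,H^{(b)},\tilde H^{(1)},\dots,\tilde H^{(b)}$ of $H_{j-1}$ on disjoint inputs. Using fresh Gumbel constants, set
$$H_j=\max_{i,i'\le b}\big(H^{(i)}+\tilde H^{(i')}+G_{ii'}/\lambda_j\big).$$
The inputs of $H_j$ fall into $2^j$ classes, with the property that adding $\tau$ to all inputs of one class adds $\tau$ to the output. The classes are obtained by merging corresponding classes of the $H^{(i)}$, and separately those of the $\tilde H^{(i')}$.

Suppose the inputs are i.i.d. copies of $G/\lambda_0$. We claim that $H_j$ is $\lambda_j$-standard, with a variable $Z_j$ satisfying the stronger bound $\mathbf E|Z_j-1|\le1/4$. For $j=0$, take $Z_0=1$. For $j\ge1$, identity (1) lets us take $Z_j$ to be the product of the two independent sums
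$$\sum_ie^{\lambda_jH^{(i)}}\qquad\text{and}\qquad\sum_{i'}e^{\lambda_j\tilde H^{(i')}},$$
each divided by its mean. Since $32b^{-\eta}=1/64$, Lemma 9 puts each factor within $1/8$ of $1$ in $L^1$. Now (4) proves the claim.

We next reduce the number of inputs. Arrange the inputs $u_{ji}$ of $A$ in $s$ rows of length $L=2^{12}s$. Feed each input of $H_a$ in class $j$ with its own gate
$$\max_{i\le L}(u_{ji}+G_i/\lambda_0),$$
using fresh Gumbel constants for every gate. This defines $A$. Its size is at most $(2b)^a(b^2+L)\le2^{35a^2}$, and property 1 holds.

By (1), conditional on $u$, the new gates are independent, and those in class $j$ have the law of $R_j+G/\lambda_0$, where $R_j=\lambda_0^{-1}\ln\sum_ie^{\lambda_0u_{ji}}$. By the shift property of the classes, the output is $\sum_jR_j$ plus an independent variable with the law described in the claim.

Let $\Pi$ be the product over $j$ of the sums $\sum_ie^{\lambda_0u_{ji}}$, each divided by its mean, and let $\beta=\lambda_a/\lambda_0\le1$. We have shown that
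$$\lambda'A\ \overset d=\ \text{constant}+\ln\Big(Z_a\cdot\frac{\Pi^\beta}{\mathbf E\Pi^\beta}\Big)+G,$$
with $Z_a$, $\Pi$ and $G$ independent. Lemma 9 with parameter $1$ in place of $\eta$ gives $\mathrm{Var}\,\Pi\le(1+32/L)^s-1\le1/81$. Therefore $\mathbf E|\Pi^\beta-1|\le\mathbf E|\Pi-1|\le1/9$, and
$$\mathbf E\Big|\frac{\Pi^\beta}{\mathbf E\Pi^\beta}-1\Big|\le\frac{2/9}{8/9}=\frac14.$$
Property 2 follows from (4). ∎

**3.3 Proofs of Theorems 2 and 3.** Start with $f_0(x)=\max_{i\le8}(x_i+G_i)$ for a standard Gaussian $x$. This is $1$-standard by (1), because $\frac18\sum_ie^{x_i-1/2}$ has mean $1$ and variance $(e-1)/8<1/4$.

Given positive integers $a_1,\dots,a_D$, obtain $f_\ell$ by applying Lemma 10 with $a=a_\ell$ to independent copies of $f_{\ell-1}$. Each copy has its own variables and its own constants. Let $N_\ell$ be the number of variables of $f_\ell$, and put $T=2^{a_1+\dots+a_D}$. Then $N_D=2^{12D+3}T^2$, and $f=f_D$ is $\lambda$-standard for some $\lambda\ge30^{-D}$.

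By (3), we can fix the constants so that $\Pr_x[f(x)\in I]\ge1/2$ for an interval $I$ of length $10/\lambda$. The coefficients are nonnegative integers, and $f(x+\tau\mathbf 1)=f(x)+T\tau$. So almost everywhere $\nabla f$ is a nonnegative integer vector whose coordinates sum to $T$, and thus $|\nabla f|\ge\sqrt T$. The coarea formula gives
$$\int_I\Gamma(\{f\le\theta\})\,d\theta=\mathbf E\big[|\nabla f|\,\mathbf 1_{f\in I}\big]\ge\sqrt T/2.$$
Hence, for some $\theta$,
$$\Gamma(\{f\le\theta\})\ \ge\ \lambda\sqrt T/20\ \ge\ N_D^{1/4}\,2^{-O(D)}.\tag{5}$$
Since $\inf f=-\infty$, Lemma 7 applies.

*Proof of Theorem 3.* For large $n$, take $D=1$ and the largest $a_1$ with $N_1\le n$. Then $N_1\ge n/4$ and the circuit has size $n^{O(\log n)}$. Apply (5) and the first part of Lemma 7, padding with unused variables. ∎

*Proof of Theorem 2.* Later rounds use fewer amplifiers, so we can afford to make those amplifiers larger. Take $a_\ell=\lceil\ell/140\rceil$. Then $\log_2N_\ell\ge\ell^2/140$, while $35a_\ell^2\le\ell^2/280+70$. Round $\ell$ contains $N_D/N_\ell$ amplifiers. So the total size is
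$$z\le N_D\Big(1+\sum_{\ell\ge1}2^{70-\ell^2/280}\Big)=O(N_D).$$
Moreover $D=O(\sqrt{\log N_D})$ and $N_{D+1}/N_D=2^{O(D)}$.

For large $m$, choose the largest $D$ with $N_D+z\le m$. Then $N_D\ge m\,2^{-O(\sqrt{\log m})}$. Inequality (5), Lemma 7 and lower semicontinuity give the required polytope. For bounded $m$, use a simplex approximating a halfspace through the origin.

The lower bound for $k$ points follows by taking $m=n=\lfloor k/2\rfloor$. For the upper bound, a full-dimensional hull of $k$ points has dimension less than $k$, so Ball's theorem applies. Any other hull lies in a hyperplane and has surface area at most $\sqrt{2/\pi}$. ∎

## 4 Constructing Approximately Resilient Polytopes

Theorem 4 follows from Lemma 7 and the next proposition, applied with $\epsilon/2$ and with $N$ a small constant multiple of $n$.

**Proposition 11.** *Fix $\epsilon>0$. For all large $N$ there is a monotone circuit $f$ on $\mathbb R^N$, of size $O_\epsilon(N)$ and with $\inf f=-\infty$, such that $K=\{f\le0\}$ is within $\epsilon$ in $L^2$ of a $d$-resilient function $g:\mathbb R^N\to[-1,1]$, where $d=N^{1/2-o(1)}$.*

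**4.1 The inductive invariant.** We now carry two functions through the recursion. They often take different values, but low-degree polynomials cannot tell which is which.

**Definition 12.** *Let $d\ge1$. A pair $(X^0,X^1)$ of functions of a Gaussian vector $x$ is $d$-symmetric if*
$$\mathbf E[p(x)\phi(X^0,X^1)]=\mathbf E[p(x)\phi(X^1,X^0)]$$
*for every bounded measurable $\phi$ and every polynomial $p$ of degree less than $d$. The pair is good if it is $1$-symmetric and*
$$\mathbf Ee^{2X^0}\le200,\qquad\Pr[X^0>0,\ X^1\le-1/4]\ge1/50.$$

The pair of coordinates $(x_1,x_2)$ is good.

**4.2 One round of amplification.** Fix an integer $t\ge1$. For large $s$, put
$$L=s\lceil\log_2s\rceil,\qquad M=sL,\qquad\kappa=\Big\lfloor\frac s{\log_2s}\Big\rfloor,\qquad r=\Big\lfloor\frac\kappa{2\log_2M}\Big\rfloor.$$
Let $\pi:\mathbb F_2^\kappa\to\mathbb F_2^t$ keep the first $t$ coordinates.

Take $M$ copies $X_{j,i}$ of a good pair on disjoint blocks of variables, indexed by $j\in[s]$ and $i\in[L]$. Let $\mu=\mathbf Ee^{X^0}$, so that $1/50\le\mu\le\sqrt{200}$. Independently choose uniform vectors $c_{j,i}\in\mathbb F_2^\kappa$, and Gumbel constants $G_{I,y}$ for $I=(i_1,\dots,i_s)\in[L]^s$ and $y\in\mathbb F_2^s$. For $u\in\mathbb F_2^\kappa$ and $v\in\mathbb F_2^t$, define
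$$S_u(I,y)=\sum_{j=1}^sX_{j,i_j}^{\,y_j+\langle c_{j,i_j},u\rangle}-\ln\big(2^{\kappa-t}(2L\mu)^s\big),$$
$$Y^v=\max_{I,\ y,\ u:\,\pi(u)=v}\big(S_u(I,y)+G_{I,y}\big).$$
Superscripts are computed in $\mathbb F_2$. The gates $Y^v$ are monotone and have $2^\kappa(2L)^s$ pieces in total.

We first show that the outputs are nearly independent. The main estimate is the Bhattacharyya bound familiar from the analysis of random codes.

**Lemma 13.** *With probabilities taken over $x$, $c$ and $G$, we have $\mathbf Ee^{Y^v/2}\le2$. For fixed $\theta_v\in(-\infty,\infty]$, as $s\to\infty$,*
$$\Pr[Y^v\le\theta_v\text{ for all }v]\to\exp\Big(-\sum_ve^{-\theta_v}\Big),$$
*uniformly over good pairs.*

*Proof.* Write $W_u=e^{S_u(I,y)}$. For every $u$ we have $\sum_{I,y}W_u=2^{t-\kappa}Z$, where
$$Z=\prod_{j=1}^s\frac1{2L\mu}\sum_{i=1}^L\big(e^{X^0_{j,i}}+e^{X^1_{j,i}}\big).$$
Here $\mathbf EZ=1$ and $\mathbf EZ^2\le(1+200/(\mu^2L))^s\to1$.

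Condition on $x$ and $c$. By (1), $Y^v$ is a Gumbel variable plus the logarithm of $\sum_{I,y}\max_{\pi(u)=v}W_u$, and this sum is at most $Z$. With (2), this proves the moment bound.

The conditional probability that $Y^v\le\theta_v$ for all $v$ is $e^{-\Lambda}$, where
$$\Lambda=\sum_{I,y}\max_u\big(e^{-\theta_{\pi(u)}}W_u\big).$$
Nonnegative numbers satisfy $\sum_uz_u-\max_uz_u\le\sum_{u\ne u'}\sqrt{z_uz_{u'}}$. Therefore
$$0\le Z\sum_ve^{-\theta_v}-\Lambda\le\Big(\max_ve^{-\theta_v}\Big)\sum_{u\ne u'}\sum_{I,y}\sqrt{W_uW_{u'}}.\tag{6}$$

For fixed $u\ne u'$ and $(I,y)$, the superscripts in $S_u$ and $S_{u'}$ agree in each row with probability $1/2$, independently. So the double sum in (6) has expectation at most $2^{t+\kappa}\rho^s$, where
$$\rho=\frac{\mu+\mathbf Ee^{(X^0+X^1)/2}}{2\mu}=1-\frac{\mathbf E(e^{X^0/2}-e^{X^1/2})^2}{4\mu}\le1-\frac{(1-e^{-1/8})^2}{200\sqrt{200}}.$$
Since $\kappa=o(s)$, this expectation tends to zero. Thus $\Lambda\to\sum_ve^{-\theta_v}$ in $L^1$, uniformly over good pairs. ∎

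Call $c$ *spread* if no nonempty set of fewer than $r$ blocks has $\sum c_{j,i}$ supported on the first $t$ coordinates. By a union bound, $c$ fails to be spread with probability at most $M^r2^{t-\kappa}\le2^{t-\kappa/2}=o(1)$.

**Lemma 14.** *Suppose the input pair is $d$-symmetric. Fix a spread $c$ and any constants $G$. For every bounded measurable $\phi$ and every polynomial $p$ of degree less than $rd$, the quantity*
$$\mathbf E_x\big[p(x)\,\phi\big((Y^{v+v_0})_v\big)\big]$$
*is the same for all $v_0\in\mathbb F_2^t$.*

*Proof.* We may assume that $p$ is a monomial. Let $J$ be the set of blocks in which it has degree at least $d$, so $|J|<r$. Since $c$ is spread, the forms $\langle c_{j,i},\cdot\rangle$ for $(j,i)\in J$, together with the coordinates of $\pi$, are linearly independent. So some $u_0$ satisfies $\pi(u_0)=v_0$ and $\langle c_{j,i},u_0\rangle=0$ for all $(j,i)\in J$.

Swap $X^0_{j,i}$ with $X^1_{j,i}$ in every block where $\langle c_{j,i},u_0\rangle=1$. This turns $S_u$ into $S_{u+u_0}$, and hence $Y^v$ into $Y^{v+v_0}$. All swapped blocks lie outside $J$. By $d$-symmetry, applied with the other blocks fixed, each swap preserves the expectation. ∎

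**4.3 Proof of Proposition 11.**

*Intermediate rounds.* Take $t=1$ and a good $d$-symmetric pair. We have $(1-e^{-1})e^{-e}>1/25$. So Lemma 13 gives $\Pr[Y^0>0,\ Y^1\le-1]\ge1/25$ once $s$ exceeds an absolute constant. Over the choice of $(c,G)$, it follows that:

- $\Pr_x[Y^0>0,\ Y^1\le-1]\ge1/50$ with probability at least $1/50$;
- $\mathbf E_xe^{Y^0/2}>200$ with probability at most $1/100$, by Markov's inequality;
- $c$ fails to be spread with probability $o(1)$.

By Lemma 14, some choice of $(c,G)$ therefore makes $(Y^0/4,Y^1/4)$ a good $rd$-symmetric pair.

*The last round.* Choose $t$ with $2^{1-t}\le\epsilon^2/4$, and let $\theta$ be the median of a Gumbel variable. Let $F_v$ be the $\pm1$ indicator of $\{Y^v\le\theta\}$, and put $\bar F=2^{-t}\sum_vF_v$. Lemma 13 gives $\mathbf E\bar F^2=2^{-t}+o(1)$. For large $s$ we can therefore fix a spread $c$ and constants $G$ with $\|\bar F\|_2\le\epsilon/2$. Define
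$$g_v=\frac{F_v-\bar F}{1+|\bar F|}.$$
Then $|g_v|\le1$, $\sum_vg_v=0$ and $|F_v-g_v|\le2|\bar F|$. If $\deg p<rd$, Lemma 14 shows that $\langle p,g_v\rangle$ does not depend on $v$, so it is zero. We take $f=Y^0-\theta$ and $g=g_0$. Adding $\tau$ to all variables adds a fixed positive multiple of $\tau$ to $f$, so $\inf f=-\infty$.

*Parameters.* Start from $(x_1,x_2)$ and use $D$ rounds with $s_\ell=s_0+\ell$, where $s_0=s_0(\epsilon)$ is large. Each copy at round $\ell$ has $N_\ell=2M_1\cdots M_\ell$ variables, and the final function $g$ is $d$-resilient for $d=r_1\cdots r_D$. Since $\log r_\ell/\log M_\ell\to1/2$, we get $d=N_D^{1/2-o(1)}$.

Round $\ell$ has $N_D/N_\ell$ copies of the construction, each with $s_\ell^{(1+o(1))s_\ell}$ pieces. On the other hand,
$$N_\ell\ge(s_\ell!/s_0!)^2=s_\ell^{(2-o(1))s_\ell}.$$
So the total size is $O_\epsilon(N_D)$. Finally, $N_{D+1}=N_D^{1+o(1)}$, and padding with unused variables covers all large $N$. ∎

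## 5 Lower Bounds for Learning Convex Hulls

We use a version of the correlation argument of Blum et al. [BFJ+94].

**Lemma 15.** *Let $\phi_0,\dots,\phi_B:\mathbb R^n\to[-1,1]$ satisfy $\|\phi_0\|_2\le\epsilon$ and $|\langle\phi_i-\phi_0,\phi_j-\phi_0\rangle|\le1/B$ for $1\le i<j\le B$. Suppose an SQ algorithm of complexity $Q\ge1/\epsilon$ achieves error below $1/2-\epsilon$ whenever $\mathbf E[y\mid x]$ is one of $\phi_1,\dots,\phi_B$. Then $Q=\Omega(B^{1/3})$.*

*Proof.* The Gram matrix of the functions $\phi_i-\phi_0$ has norm at most $5$. So if $\|\psi\|_2\le1$, at most $5Q^2$ indices $i$ satisfy $|\langle\psi,\phi_i-\phi_0\rangle|>1/Q$.

Write each query as $\psi_0(x)+y\psi_1(x)$, and answer as though $\mathbf E[y\mid x]=\phi_0$. Apply the preceding bound to each $\psi_1$ and to the output $h$. For all but $5Q^2(Q+1)$ indices $i$, every answer is valid for $\phi_i$, and $\langle h,\phi_i\rangle\le\epsilon+1/Q\le2\epsilon$. For those indices $h$ has error at least $1/2-\epsilon$. Averaging over $i$ and the algorithm's randomness gives $5Q^2(Q+1)\ge2B/3$. ∎

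*Proof of Theorem 5, part 1.* As in [DKPZ21], we use rotated copies of a resilient function. Take $K$, $g$ and $d\le N$ from Proposition 11, with $N=\lfloor n/C_\epsilon\rfloor$. Choose $C_\epsilon\ge200$ large enough that Lemma 7 gives polytopes in $\mathbb R^n$ with at most $2n$ vertices.

Let $B=2^d$, and let $U_1,\dots,U_B$ be independent uniformly random $n\times N$ matrices with orthonormal columns. For fixed unit vectors $a,b$ and $i\ne j$,
$$\Pr\big[|\langle U_ia,U_jb\rangle|>1/4\big]\le2e^{-n/32}.$$
The unit sphere of $\mathbb R^N$ has a $1/4$-net of size $9^N$, and the norm of a bilinear form is at most twice its largest absolute value on pairs of net points. Since $B^2\,81^Ne^{-n/32}<1$, we can fix the matrices so that $\|U_i^{\mathsf T}U_j\|\le1/2$ for all $i\ne j$.

Put $\phi_0=0$ and $\phi_i(x)=g(U_i^{\mathsf T}x)$. Fact 6 gives $|\langle\phi_i,\phi_j\rangle|\le2^{-d}$ for $i\neq j$. By Lemma 7 and rotation invariance, each $\phi_i$ with $i\ge1$ is within $2\epsilon$ in $L^1$ of a polytope $P_i$ with at most $2n$ vertices. When $\mathbf E[y\mid x]=\phi_i$, this polytope has error $\|P_i-\phi_i\|_1/2\le\epsilon$, so the promise holds. Lemma 15 now gives $Q=2^{\Omega(d)}=2^{n^{1/2-o(1)}}$. ∎

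## A Proof of Theorem 5, Part 2

We hide a parity in a convex function and amplify its effect using Proposition 11. This follows the pattern of hardness amplification for monotone functions in [FLS11].

**Hiding a parity.** For a nonempty $S\subseteq[q]$ and $w\in\mathbb R^q$, let
$$Y_S(w)=\sum_i|w_i|-\min_i|w_i|\cdot\mathbf 1\Big[\prod_{i\in S}w_i<0\Big].$$
Put $(a_i^0,a_i^1)=(\max(w_i,0),\max(-w_i,0))$ for $i\in S$, and $(a_i^0,a_i^1)=(|w_i|,0)$ otherwise. Then $Y_S$ is the maximum of $\sum_ia_i^{y_i}$ over strings $y\in\{0,1\}^q$ of even weight. Keeping the best even and best odd sum for each prefix computes it with a circuit of size $O(q)$.

For Gaussian $w$, conditional on the absolute values of the coordinates, the indicators in this definition are fair bits, pairwise independent as $S$ varies. Let $Y,Y'$ be conditionally independent copies of $Y_S$ given these absolute values. Their joint law does not depend on $S$. Let $\rho\ge0$ be their correlation.

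Since $\Pr[\min_i|w_i|\ge1/(2q)]\ge1/2$, we have
$$2(1-\rho)\mathrm{Var}\,Y=\mathbf E(Y-Y')^2\ge\frac1{16q^2}.$$
Also $0\le Y\le\sum_i|w_i|$. Hence $1/(32q^2)\le\mathrm{Var}\,Y\le q^2$, $1-\rho\ge1/(32q^4)$ and $\mathbf EY^3=O(q^3)$.

**Amplifying it.** Apply Proposition 11 with accuracy $\epsilon/2$ and $N=q^9$. This gives $K=\{f\le0\}$ with $d=q^{9/2-o(1)}$, so $\rho^d\to0$. Using $NR$ disjoint Gaussian blocks $w^{ij}\in\mathbb R^q$, define
$$u_i=\frac1{\sqrt R}\sum_{j=1}^R\frac{Y_S(w^{ij})-\mathbf EY}{\sqrt{\mathrm{Var}\,Y}}\quad(i\in[N]),\qquad F_S=K(u).$$
Let $\phi_0$ be the conditional expectation of $F_S$ given the absolute values of all coordinates. It does not depend on $S$. For $S\ne S'$, the functions $F_S$ and $F_{S'}$ are conditionally independent, so
$$\langle F_S-\phi_0,F_{S'}-\phi_0\rangle=0.\tag{7}$$
Moreover $\|\phi_0\|_2^2=\mathbf E[K(u)K(u')]$, where $u'$ is a conditionally independent copy of $u$.

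We now use the following theorem of Bentkus [Ben03]. Let $\xi_1,\dots,\xi_R$ be i.i.d. centered vectors in $\mathbb R^k$ with identity covariance. Then $R^{-1/2}\sum_j\xi_j$ assigns every convex set its Gaussian probability up to an error $O(k^{1/4}\mathbf E|\xi_1|^3/\sqrt R)$.

The vector $(u,u')$ is a normalized i.i.d. sum whose covariance has least eigenvalue $1-\rho$. After a linear change of variables, the moment estimates above show that some $R=\mathrm{poly}(q)$ makes the error at most $1/q$. Apply this to the convex sets $K\times K$ and $K\times\mathbb R^N$, and use
$$\mathbf E[K(u)K(u')]=4\Pr[u,u'\in K]-4\Pr[u\in K]+1.$$
With Fact 6 this gives, for large $q$,
$$\|\phi_0\|_2^2\le\epsilon^2/4+\rho^d+8/q\le\epsilon^2.$$

**Passing to polytopes.** Since $f$ is monotone, $f(u)$ is computed by a circuit in the variables $w^{ij}$. Its size and number of variables are $O_\epsilon(q^C)$ for an absolute constant $C$. It takes negative values: $|\mathbf EK|\le\epsilon/2$ implies $\mathrm{vol}\{f<0\}\ge1/4$, and Bentkus's bound applies to this convex set.

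Choose $q=\lfloor n^c\rfloor$ for a fixed $0<c<1/C$. By Lemma 7, each $F_S$, viewed as a function on $\mathbb R^n$, is a limit of polytopes with at most $2n$ vertices. Choose such polytopes $P_S$ close enough that the inner products in (7) have absolute value at most $2^{-q}$ when each $F_S$ is replaced by $P_S$. Lemma 15, applied to these $2^q-1$ noise-free targets, gives $Q=2^{\Omega(q)}=2^{\Omega(n^c)}$. ∎
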